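\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{Sums of Shapley values: the limits of joint feature importance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint Shapley value assigns an importance to every set of at most $k$ of a model's $n$ features. We determine how much of it can be recovered by adding up ordinary Shapley values. For every game, splitting each Shapley value equally among the $k$-sets containing that feature reproduces all joint Shapley values with total error $O(\sqrt{(k/n)\log(en/k)})$, relative to a first-order measure of the game's size. This rate is sharp. Further, the non-additive parts of the top-order values, summed over all dyadic ranges of $k$, are at most an absolute constant times the game's variation norm. Thus a model has substantial joint importance at only boundedly many scales, however many features it has. No smoothness or bound on the order of interaction is assumed. Similar bounds show that grouping features at random approximately commutes with taking Shapley values.
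\end{abstract}

\section{Introduction}

A \emph{game} on the agents $N=\{1,\ldots,n\}$ is a function $v:2^N\to\mathbb{R}$ with $v(\varnothing)=0$. Let the agents arrive in a uniformly random order $\sigma_1,\ldots,\sigma_n$, and write $S_s=\{\sigma_1,\ldots,\sigma_s\}$. The agent in position $s$ contributes $X_s=v(S_s)-v(S_{s-1})$, and the \emph{Shapley value} of agent $i$ is
\begin{equation}
\psi_i=\frac1n\sum_{s=1}^n\Delta_i(s),\qquad \Delta_i(s)=\E[X_s\mid\sigma_s=i].
\end{equation}
In \emph{explainable AI}, the agents are features and $v(S)$ is the change in a model's prediction when the features in $S$ are revealed \citep{lundberg}. For a coalition $T$, we write $t=|T|$ and $\psi_T=\sum_{i\in T}\psi_i$.

To measure the importance of sets of features, \citet{harris} extended Shapley's axioms to coalitions. For each \emph{order of explanation} $k$, their axioms single out the \emph{joint Shapley value}
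\begin{equation}
\phi^J_T=\sum_{S\subseteq N\setminus T}q_{|S|}\,[v(S\cup T)-v(S)],\qquad 1\le t\le k.
\end{equation}
Here agents arrive in batches, each uniform among the non-empty sets of at most $k$ absent agents, and $q_{|S|}$ is the probability that batch $T$ arrives when exactly $S$ is present. In particular, $q_0=1/\sum_{t=1}^k\binom nt$. The values sum to $v(N)$.

\citeauthor{harris} leave $k$ to the analyst, who must weigh its cost against what it reveals. We ask what it does reveal. Our benchmark uses no joint information at all. It splits each $\psi_i$ equally among the $k$-sets containing $i$:
\begin{equation}\label{eq:add}
\phi^A_T=\psi_T\Big/\binom{n-1}{k-1}\quad\text{if }t=k,\qquad \phi^A_T=0\quad\text{if }t<k.
\end{equation}
We find the worst-case $\ell_1$ distance between $\phi^J$ and $\phi^A$ up to a constant factor. For games of bounded size, in a sense defined below, it vanishes whenever $k=o(n)$. We then show that, for any one game, the $k$-sets' values can depart substantially from additivity in only boundedly many dyadic ranges of $k$. For monotone games, the candidate ranges can be read off the curve $s\mapsto\E v(S_s)$.

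To illustrate, let three of the $n$ features be jointly necessary and sufficient for a prediction. For small $k$, few batches hold two of them, so nearly all the worth goes to sets holding just one, as in \eqref{eq:add}. This is mere dilution. Our results give the same conclusion when every feature matters, every batch contains many interacting features, and the model is discontinuous. They concern the total attributed worth: a particular coalition, such as the three features above, may still be far from additive.

Group values have been compared with $\psi_T$ before. \citet{flores} use the difference to study when a merger is profitable under the generalised Shapley value of \citet{marichal}. \citet{jullum} treat the cells of a partition as agents, and prove that each receives $\psi_T$ if the model is additively separable across independent cells. \citet{lee} show that a cell's value can be manipulated by regrouping the other agents, characterise $\psi_T$ axiomatically, and approximate it under a uniform bound on second differences. \citet{fried} determines the exact linear information in semivalues and interaction indices. We know of no earlier bound on the discrepancy that decays for arbitrary games.

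The theory of non-atomic games is closer in spirit. There the value is an averaged derivative, for smooth games \citep{aumann} and for classes of games with jumps \citep{mertens}, some of which are also limits of their finite quotients \citep{neyman}. Those are results about particular spaces of games, whereas ours are inequalities for every finite game. A sum over scales of distances from linearity is the form of statement used in quantitative differentiation \citep{dorronsoro}; here the constant is independent of dimension. Our proofs combine the dyadic argument of \citet{hyers} for approximately additive functions, an entropy inequality of \citet{cryan}, and the threshold argument of \citet{bollobas}.

Section \ref{se:defs} defines the indices and error measures. Section \ref{se:main} states the main results and the steps leading to them. Section \ref{se:app} gives the extremal games, then applies the results to computation and to grouped features. Section \ref{se:conc} concludes. All proofs are in the Appendix.

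\section{Measuring departures from additivity}\label{se:defs}

Throughout, $C$ and $c$ are positive absolute constants which may change from line to line, and logarithms are natural. An \emph{index of order $k$} assigns a number $\phi_T(v)$ to each $T$ with $1\le t\le k$. The joint Shapley value satisfies:
\begin{description}
\item[JLI] \emph{joint linearity}: each $\phi_T$ is linear in $v$.
\item[JNU] \emph{joint null}: $\phi_T(v)=0$ whenever $v(S\cup T)=v(S)$ for every $S\subseteq N\setminus T$.
\item[JEF] \emph{joint efficiency}: $\sum_{T:\,1\le t\le k}\phi_T(v)=v(N)$.
\item[JAN] \emph{joint anonymity}: relabelling the agents relabels the values.
\item[JPO] \emph{joint positivity}: $\phi_T(v)\ge0$ whenever $v$ is monotone.
\end{description}
The first four, with a symmetry axiom, characterise $\phi^J$ \citep{harris}.

Let $G_a(T)$ be the average of $v(S\cup T)-v(S)$ over the $a$-subsets $S$ of $N\setminus T$. A \emph{batch index} has the form
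\begin{equation}\label{eq:batch}
\phi_T=\binom nt^{-1}\sum_{a=0}^{n-t}\pi_{a,t}\,G_a(T),
\end{equation}
where $\pi_{a,t}\ge0$ and the \emph{coverages} $\gamma_{s,t}=\sum_{a:\,a<s\le a+t}\pi_{a,t}$ satisfy $\sum_{t\le k}\gamma_{s,t}\le1$ for all $s$. For $\phi^J$, the coverage $\gamma_{s,t}$ is the probability that position $s$ falls in a batch of size $t$. Write $\bar s=s\wedge(n+1-s)$, and call the index \emph{saturated} if $\gamma_{s,k}\ge1-3k/\bar s$ for all $s$.

\begin{lemma}\label{L:batch}
An index satisfying the five axioms above is a batch index with $\sum_t\gamma_{s,t}=1$ for all $s$. The joint Shapley value is saturated. So is the index equal to $\phi^{GS}_T/\binom n{k-1}$ on $k$-sets and zero elsewhere, where $\phi^{GS}_T=\frac1{n-t+1}\sum_aG_a(T)$ is the generalised Shapley value.
\end{lemma}

For an index $\phi$ of order $k$, which is $\phi^J$ unless stated otherwise, define
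\[
E_k(v)=\sum_{T:\,1\le t\le k}|\phi_T-\phi^A_T|,\qquad
D_k(v)=\min_{b\in\mathbb{R}}\sum_{T:\,t=k}|\phi_T-\phi^A_T-b|.
\]
Both are seminorms, and $D_k\le E_k$. The first is the error of the whole table. The second looks at the coalitions that are new at order $k$, and ignores a common shift, which affects no comparison between them.

We measure a game's size in two ways. The \emph{variation norm} $\|v\|$ of \citet{aumann} is the least value of $v^+(N)+v^-(N)$ over monotone games $v^\pm$ with $v=v^+-v^-$. It equals $v(N)$ for monotone $v$. Next, with $V_s=\E|X_s|$, $\osc(v)=\max v-\min v$ and real $\kappa\in[1,n]$, let
\[
\Lambda_\kappa(v)=\osc(v)+\sum_{s=1}^nV_s\Big(1\vee\sqrt{\kappa/\bar s}\Big),\qquad\Lambda(v)=\Lambda_n(v).
\]
This involves only the range of $v$ and its mean absolute marginal contributions. If $V_s\le L/n$ for all $s$, then $\Lambda\le\osc(v)+4L$. The majority game has $\Lambda\le1+\sqrt2$. Finally, let
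\[
h(x)=\sqrt{x\log(e/x)}\quad(0<x\le1),\qquad h(x)=x^{-1/2}\quad(x\ge1).
\]
Then $h$ increases on $(0,1]$, and $\sqrt x\,h(x)$ is non-decreasing on $(0,\infty)$.

\section{Additivity of joint Shapley values}\label{se:main}

Our first main result gives the exact order of the worst-case error.

\begin{theorem}\label{T:rate}
For every game $v$ and every $1\le k\le n$,
\[
E_k(v)\le C\,\Lambda(v)\sqrt{\frac kn\log\frac{en}k}.
\]
Conversely, whenever $2\le k\le n/3$, some non-zero game has $D_k(v)\ge c\,\Lambda(v)\sqrt{\frac kn\log\frac{en}k}$.
\end{theorem}

The size $\Lambda$ is large for games decided by the first or last few arrivals, and such games can be non-additive at small orders. Our second main result shows that no game can sustain this across scales.

\begin{theorem}\label{T:scales}
For every $n$ and every game $v$,
\begin{equation}\label{eq:scales}
\sum_{j=0}^{\lfloor\log_2n\rfloor}\ \max_{\substack{2^j\le k<2^{j+1}\\k\le n}}D_k(v)\le C\|v\|.
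\end{equation}
If $v$ is monotone and $k\le n/2$, then
\begin{equation}\label{eq:profile}
D_k(v)\le C\sum_{s=1}^n\big(\E v(S_s)-\E v(S_{s-1})\big)\,h(k/\bar s).
\end{equation}
\end{theorem}

By \eqref{eq:scales}, at most $C/\delta$ dyadic ranges contain an order with $D_k>\delta\|v\|$. By \eqref{eq:profile}, order $k$ can be informative for a monotone game only if a substantial part of the worth arrives at positions with $\bar s$ comparable to $k$. The upper bounds in both theorems hold for all saturated batch indices, and so for the rescaled generalised Shapley value.

We now give the steps of the proofs. The first says that a small sample from a random set reveals little about it.

\begin{lemma}\label{L:sub}
Let $W$ be a uniform $r$-subset of a finite set, and $U$ a uniform $\ell$-subset of $W$, where $1\le\ell\le r$.
\begin{enumerate}
\item[(a)] If $|g|\le1$ and $0<\eta\le1$, then
\[
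\E\big|\E[g(W)\mid U]-\E g(W)\big|\le\big(\E|g(W)|+2\eta\big)\sqrt{2(\ell/r)\log(e/\eta)}.
\]
\item[(b)] For every $g$, $\Var\big(\E[g(U)\mid W]\big)\le(\ell/r)\Var g(U)$.
\end{enumerate}
\end{lemma}

Hence knowing who is in one half of a batch barely changes the expected contribution of the other half. Repeated halving reduces a batch to its members, and the errors form a convergent series.

\begin{lemma}\label{L:one}
Suppose $\osc(v)\le1$. For an interval of positions $I=(a,a+t]$ and a uniform $t$-set $T$, put $d=\min_{s\in I}\bar s$, $V_I=\sum_{s\in I}V_s$ and
\[
\varepsilon_I=\E\Big|G_a(T)-\frac1t\sum_{s\in I}\sum_{i\in T}\Delta_i(s)\Big|.
\]
Then $\varepsilon_I\le2V_I$, and $\varepsilon_I\le C(V_I+\eta)\sqrt{(t/d)\log(e/\eta)}$ for every $0<\eta\le1$.
\end{lemma}

Summing over batches gives:

\begin{prop}\label{P:general}
Let $\phi$ be a batch index of order $k$, let $k\le\kappa\le n$, and put $\psi^{(t)}_i=\frac1n\sum_s\gamma_{s,t}\Delta_i(s)$. For every game,
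\begin{equation}\label{eq:general}
\sum_{T:\,1\le t\le k}\Big|\phi_T-\binom{n-1}{t-1}^{-1}\sum_{i\in T}\psi_i^{(t)}\Big|\le C\Lambda_\kappa(v)\,h(k/\kappa).
\end{equation}
If $\phi$ is saturated, then also $E_k(v)\le C\Lambda_\kappa(v)\,h(k/\kappa)$.
\end{prop}

Under the five axioms, $\sum_t\psi^{(t)}=\psi$. Changing the symmetry axiom is therefore no remedy: every such index approximately divides the Shapley value among coalition sizes, and is additive within each size.

For Theorem \ref{T:scales} it suffices to study \emph{simple games}, which are monotone and $\{0,1\}$-valued with $v(N)=1$. The \emph{pivot} $\tau$ is the position with $X_\tau=1$. The game's \emph{scale} is the least integer $\kappa$ with $\P(\bar\tau\le\kappa)\ge\frac12$.

\begin{lemma}\label{L:pivot}
In a simple game of scale $\kappa$, we have $\P(\bar\tau\le x)\le3x/\kappa$ for all $x>0$, and $\Lambda_\kappa\le5$. Further, $\E\tau\le4\kappa$ or $\E(n+1-\tau)\le4\kappa$.
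\end{lemma}

Below its scale, a simple game is nearly additive by Proposition \ref{P:general}. Above its scale, nearly all batches perform alike. Only the scale itself remains:

\begin{prop}\label{P:simple}
For a saturated batch index of order $k\le n/2$ and a simple game $v$ of scale $\kappa$, we have $D_k(v)\le Ch(k/\kappa)$.
\end{prop}

Proposition \ref{P:simple} yields Theorem \ref{T:scales}. Proposition \ref{P:general} and the games of Section \ref{ss:games} yield Theorem \ref{T:rate}.

\section{Applications}\label{se:app}

\subsection{Game theoretical}\label{ss:games}

First, any order from $2$ to $n/3$ can be an exceptional one in Theorem \ref{T:scales}. At such an order, there may be no shortcut to computing the values.

\begin{prop}\label{P:resonant}
Let $2\le k\le n/3$, and consider the simple games whose pivot is always $k$ or $k+1$. One of them has $D_k\ge1/20$. Any randomised algorithm that makes at most $\frac12\binom nk$ evaluations estimates $\phi^J$ with expected $\ell_1$ error at least $1/8$ on one of them.
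\end{prop}

Second, the rate in Theorem \ref{T:rate}, including its logarithm, is attained by a game that detects a rare imbalance between two groups of agents.

\begin{prop}\label{P:lower}
There are a constant $C_0$ and non-zero games $v_M$ on $2M$ agents with the following property. Let $k\ge2$, $n\ge C_0k$ and $M=\lfloor n/(10k)\rfloor$, and let $v$ be $v_M$ with $n-2M$ null agents added. Then $D_k(v)\ge c\,\Lambda(v_M)\,h(k/n)$ for every saturated batch index of order $k$.
\end{prop}

Third, $E_k$ cannot replace $D_k$ in Theorem \ref{T:scales}. In the unanimity game $v(S)=\one\{S=N\}$, the joint Shapley value is the law of the last batch. That batch has size $k$ with probability at most $1/(2^k-1)$. So $E_k\ge4/3$ for every $k\ge2$, although $D_k=0$ by anonymity.

\subsection{The AI/ML attribution problem}

Given a model $f$ and an instance $x$, let $v(S)=\E[f(x_S,z_{N\setminus S})-f(z)]$, where $z$ is a random reference point. If changing feature $i$ changes $f$ by at most $L_i$, then $\Lambda(v)\le5\sum_iL_i$. For a tree ensemble, $\|v\|$ is at most twice the sum of the absolute leaf values, since for fixed $z$ each leaf's indicator is a difference of two monotone indicators. Neither bound grows when unused features are added.

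\paragraph{Computation} When the error in Theorem \ref{T:rate} is acceptable, the number of evaluations needed for the whole table does not grow with $k$.

\begin{prop}\label{P:sample}
Let $0<\delta\le1$. Estimate $\psi$ by averaging marginal contributions over $\lceil n/(k\delta^2)\rceil$ independent arrival orders, and substitute the estimate into \eqref{eq:add}. This takes $O(n^2/(k\delta^2))$ evaluations of $v$, and the resulting table has expected $\ell_1$ distance at most $\Lambda(v)\,(\delta+Ch(k/n))$ from $\phi^J$.
\end{prop}

\paragraph{Grouped features} Large problems are often made tractable by treating groups of features as single agents. Assign the agents independently and uniformly to $m\ge2$ groups $T_1,\ldots,T_m$. Let $v^P(J)=v(\bigcup_{j\in J}T_j)$ be the resulting game on $\{1,\ldots,m\}$, and let
\[
R_m(v)=\E\sum_{j=1}^m\big|\psi_j(v^P)-\psi_{T_j}(v)\big|.
\]
The absolute value is inside the expectation, so $R_m$ describes a single typical partition.

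\begin{theorem}\label{T:group}
For every $n$, every game $v$ and every $m\ge2$,
\[
R_m(v)\le C\,\Lambda(v)\frac{\log^2(em)}{\sqrt m},\qquad\text{and}\qquad
\sum_{j\ge1}\ \max_{2^j\le m<2^{j+1}}R_m(v)\le C\|v\|.
\]
For every $m\ge C_0$, some non-zero game has $R_m(v)\ge c\,\Lambda(v)\sqrt{(\log m)/m}$.
\end{theorem}

Thus the identity that \citet{jullum} prove for separable models holds approximately for arbitrary models under random grouping. Given $\Lambda(v)$ and the desired accuracy, the number of groups required does not depend on the number of features.

\section{Conclusions}\label{se:conc}

In aggregate, joint Shapley values are close to sums of Shapley values, except at a bounded number of scales. For games of bounded size $\Lambda$, a fixed share of the worth can be non-additive only when $k$ is proportional to $n$. Low-order joint values of such games are therefore best used to examine particular coalitions, since the table as a whole mostly repeats the Shapley values.

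We have not optimised the constants, and make no numerical claim about any dataset. We leave open whether the logarithm in \eqref{eq:profile} is needed for monotone games, and the correct power of the logarithm in Theorem \ref{T:group}.

\section{Ethics statement}

The work is mathematical and uses no data. Its bounds are aggregate ones, and should not be used to certify that a given set of sensitive features has no joint effect.

\section{Reproducibility statement}

The Appendix contains the proofs. None of them depends on computation.

\appendix

\section{Arrival orders}\label{S:arrival}

For an interval of positions $I=(a,a+t]$, write $T_I=S_{a+t}\setminus S_a$ and $X_I=v(S_{a+t})-v(S_a)$. Then $G_a(T_I)=\E[X_I\mid T_I]$. For a batch index of order $k$, abbreviate $\pi_a=\pi_{a,k}$ and $\Phi(T)=\sum_a\pi_aG_a(T)$. With $T$ a uniform $k$-set,
\begin{equation}\label{eq:D}
D_k(v)=\min_b\E\Big|\Phi(T)-\frac nk\psi_T-b\Big|\le2\sum_sV_s\le2\|v\|,
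\end{equation}
since $\E|\Phi(T)|\le\sum_s\gamma_{s,k}V_s$ and $\frac1n\sum_i|\Delta_i(s)|\le V_s$.

Passing to the \emph{dual} game $v^*(S)=v(N)-v(N\setminus S)$ amounts to reversing the arrival order. It preserves $\psi$, replaces $G_a(T)$ by $G_{n-t-a}(T)$, and replaces the pivot of a simple game by $n+1-\tau$. Reversing the weights of a saturated index gives a saturated index.

\begin{proof}[Proof of Lemma \ref{L:batch}]
By \citet[Proposition 3]{harris}, the first four axioms imply
\[
\phi_T=\sum_{S\subseteq N\setminus T}p^T(S)[v(S\cup T)-v(S)],
\]
with $p^T(S)$ depending only on $|S|$ and $t$. This is the form \eqref{eq:batch}. As in \citet{weber}, consider the simple game in which $U$ wins if $U\setminus T\supsetneq S$ or $U\supseteq S\cup T$. It has $\phi_T=p^T(S)$, so JPO makes the weights non-negative. Applying JEF to $v(S)=\one\{|S|\ge s\}$ gives $\sum_t\gamma_{s,t}=1$.

For $\phi^J$, we have $\pi_{a,t}=\binom na\binom{n-a}tq_a$. If $r\ge3k$, then
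\begin{equation}\label{eq:binom}
\sum_{t<k}\binom rt\Big/\binom rk\le\sum_{j\ge1}\Big(\frac k{r-k+1}\Big)^j=\frac k{r-2k+1}\le\frac{3k}r.
\end{equation}
Saturation need only be checked for $\bar s\ge3k$. Each $a<s$ then has $n-a\ge\bar s\ge3k$, so
\[
1-\gamma_{s,k}=\sum_{t<k}\gamma_{s,t}\le\sum_{a=s-k}^{s-1}\sum_{t<k}\pi_{a,t}\le\frac{3k}{\bar s}\gamma_{s,k}\le\frac{3k}{\bar s}.
\]
The rescaled generalised Shapley value has $\pi_{a,k}=1/k$. Hence $\gamma_{s,k}\le1$, with equality when $\bar s\ge k$.
\end{proof}

We also need to control the effect of adding null agents.

\begin{lemma}\label{L:null}
If $v'$ is obtained from $v$ by adding null agents, for a total of $n'$, then $\Lambda_{\kappa'}(v')\le3\Lambda_\kappa(v)$, where $\kappa'=\kappa n'/n$.
\end{lemma}

\begin{proof}
Let $p$ be the position of the $s$th original agent to arrive, and let $\bar p=p\wedge(n'+1-p)$. This position is independent of the original agents' relative order, and so of that agent's contribution. Markov's inequality for the number of original agents in the first, or last, $\lfloor x\rfloor$ positions gives $\P(\bar p\le x)\le2xn/(n'\bar s)$. With $A=1\vee\sqrt{\kappa/\bar s}$, it follows that $\P(\sqrt{\kappa'/\bar p}>u)\le2A^2/u^2$. Integrating over $u\ge A$ gives $\E(1\vee\sqrt{\kappa'/\bar p})\le3A$. Multiply by $V_s$ and sum over $s$.
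\end{proof}

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{L:sub}]
Give $W$ an arbitrary law, still drawing $U$ uniformly from $W$. Write $\KL(\cdot)$ for relative entropy with respect to the uniform law. We claim that
\begin{equation}\label{eq:KL}
\KL(U)\le(\ell/r)\KL(W).
\end{equation}
This is a special case of an inequality of \citet{cryan}; we include the argument. List $W$ in random order as $Y_1,\ldots,Y_r$, and let the ground set have $\omega$ elements. By the chain rule, $\KL(U)=\sum_{j\le\ell}d_j$ and $\KL(W)=\sum_{j\le r}d_j$, where $d_j=\log(\omega-j+1)-H(Y_j\mid Y_{<j})$. With $u=\omega-j+1$, exchangeability gives
\[
d_{j+1}-d_j=I(Y_j;Y_{j+1}\mid Y_{<j})+\log(1-1/u).
\]
Given $Y_{<j}$, the variables $Y_j$ and $Y_{j+1}$ are distinct and have the same law on $u$ points. Two independent draws from that law are distinct with probability at most $1-1/u$. By data processing, the mutual information is at least $-\log(1-1/u)$. So $d_j$ is non-decreasing, which proves \eqref{eq:KL}.

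For (a), first let $0\le g\le1$ have mean $\beta>0$. The law with density $g/\beta$ has $\KL(W)\le\log(e/\beta)$. By \eqref{eq:KL} and Pinsker's inequality,
\[
\E\big|\E[g\mid U]-\beta\big|\le\beta\sqrt{2(\ell/r)\log(e/\beta)}\le(\beta+\eta)\sqrt{2(\ell/r)\log(e/\eta)}.
\]
The last step is immediate if $\beta\ge\eta$, and otherwise holds because $x\sqrt{\log(e/x)}$ increases on $(0,1]$. For general $g$, apply this to its positive and negative parts.

For (b), apply \eqref{eq:KL} to the density $1+\epsilon f$, where $\E f(W)=0$, and let $\epsilon\to0$. This shows that $f\mapsto\E[f(W)\mid U]$ has $L^2$ norm at most $\sqrt{\ell/r}$ on functions of mean zero. So does its adjoint, $g\mapsto\E[g(U)\mid W]$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:one}]
For an interval $J$, put $Y_J=\E[X_J\mid T_J]$. Thus $Y_I=G_a(T_I)$ and $Y_{\{s\}}=\Delta_{\sigma_s}(s)$. Conditioning on $T_I$ and using Jensen's inequality,
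\begin{equation}\label{eq:jensen}
\varepsilon_I\le\E\Big|Y_I-\sum_{s\in I}Y_{\{s\}}\Big|\le2V_I.
\end{equation}

Split $J=(x,z]\subseteq I$ into non-empty intervals $J'=(x,y]$ and $J''=(y,z]$. Given $T_{J'}$ and $T_{J''}$, the set $S_x$ is a uniform $x$-subset of $N\setminus T_J$. Hence $Y_J=\E[X_J\mid T_{J'},T_{J''}]$, and
\begin{equation}\label{eq:split}
Y_J-Y_{J'}-Y_{J''}=\big(\E[X_{J'}\mid T_{J'},T_{J''}]-Y_{J'}\big)+\big(\E[X_{J''}\mid T_{J'},T_{J''}]-Y_{J''}\big).
\end{equation}
Given $T_{J'}$, the set $W=N\setminus S_y$ is a uniform $(n-y)$-subset of $N\setminus T_{J'}$. It determines $X_{J'}$, and $T_{J''}$ is a uniform subset of it. So Lemma \ref{L:sub}(a) applies conditionally to the first bracket. Given $T_{J''}$, it applies to the second with $W=S_y$ and $U=T_{J'}$. In both cases $|W|\ge d$.

Starting from $I$, in round $j=0,1,\ldots$ split every interval of length at least two as evenly as possible. Round $j$ takes place only if $2^{-j}t>1$. It produces at most $2^{j+1}$ disjoint halves, each of length at most $\lceil2^{-j-1}t\rceil\le2^{-j}t$. Use Lemma \ref{L:sub}(a) with $2^{-j}\eta$ in place of $\eta$. The $L^1$ norms of the terms \eqref{eq:split} in round $j$ then total at most
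\[
(V_I+4\eta)\sqrt{2^{1-j}(t/d)\log(2^je/\eta)}\le(V_I+4\eta)\sqrt{(t/d)\log(e/\eta)}\,\sqrt{2^{1-j}(1+j)}.
\]
The terms of all rounds telescope to $Y_I-\sum_sY_{\{s\}}$, and the last factor is summable in $j$. Now use \eqref{eq:jensen}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:general}]
By homogeneity, assume $\osc(v)=1$. We have
\[
\frac nt\sum_{i\in T}\psi^{(t)}_i=\sum_a\pi_{a,t}\,\frac1t\sum_{s\in(a,a+t]}\sum_{i\in T}\Delta_i(s),
\]
so the left side of \eqref{eq:general} is at most $\sum_{a,t}\pi_{a,t}\,\varepsilon_{(a,a+t]}$. For an interval $I$ of length $t\le k$,
\begin{equation}\label{eq:local}
\varepsilon_I\le C\sum_{s\in I}\Big(V_s+\frac1{\kappa+\bar s}\Big)\sqrt{\frac t{\bar s}\log\frac{e(\kappa+\bar s)}t}.
\end{equation}
Indeed, if $d\ge t$, then $d\le\bar s\le2d$ on $I$, and we use Lemma \ref{L:one} with $\eta=t/(\kappa+d)$. If $d<t$, then $\bar s<2t$ on $I$, and we use $\varepsilon_I\le2V_I$.

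Put $y=\bar s/\kappa$ and $\varphi(y)=y^{-1/2}\vee y^{-1/4}$. The square root in \eqref{eq:local} is at most
\[
h(t/\kappa)\sqrt{(1+\log(1+y))/y}\le Ch(k/\kappa)\,\varphi(y).
\]
As $\varphi$ decreases, for every $K>0$ we have
\begin{equation}\label{eq:phi}
\sum_{r\ge1}\frac{\varphi(r/K)}{K+r}\le\int_0^\infty\frac{\varphi(y)}{1+y}\,dy<\infty.
\end{equation}
Sum \eqref{eq:local} against $\pi_{a,t}$. Then $\sum_t\gamma_{s,t}\le1$, the bound $\varphi(y)\le1\vee y^{-1/2}$, and \eqref{eq:phi} with $K=\kappa$ give \eqref{eq:general}.

Replacing $\psi^{(k)}$ by $\psi$, and the other $\psi^{(t)}$ by zero, changes the table in $\ell_1$ by at most
\[
\|\psi-\psi^{(k)}\|_1+\sum_{t<k}\|\psi^{(t)}\|_1\le2\sum_s(1-\gamma_{s,k})V_s.
\]
For a saturated index, $1-\gamma_{s,k}\le\sqrt{3k/\bar s}\le\sqrt3\,h(k/\kappa)\sqrt{\kappa/\bar s}$. This proves the bound on $E_k$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L:pivot}]
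We argue as \citet{bollobas} do. If $jr\le n$, the union of $j$ independent uniform $r$-sets, completed at random to size $jr$, is a uniform $jr$-set. It loses only if all $j$ sets lose. Hence, for all positive integers $j$ and $r$,
\begin{equation}\label{eq:BT}
\P(\tau>jr)\le\P(\tau>r)^j.
\end{equation}
For an integer $1\le r<\kappa$, take $j=\lceil\kappa/r\rceil-1\ge\kappa/(2r)$. Then $jr<\kappa$, so
\[
\tfrac12<\P(\bar\tau>jr)\le\P(\tau>jr)\le e^{-j\P(\tau\le r)}.
\]
Thus $\P(\tau\le r)\le(2\log2)r/\kappa$. Adding the same bound for the dual game gives $\P(\bar\tau\le x)\le3x/\kappa$; the cases $x<1$ and $x\ge\kappa$ are trivial. Since $V_s=\P(\tau=s)$,
\[
\Lambda_\kappa=1+\E\big(1\vee\sqrt{\kappa/\bar\tau}\big)\le2+\int_1^\infty3u^{-2}\,du=5.
\]
Finally, $\P(\tau\le\kappa)\ge\frac14$ in the game or its dual. In that game, \eqref{eq:BT} gives $\E\tau\le\kappa\sum_{j\ge0}(3/4)^j=4\kappa$.
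\end{proof}

\begin{proof}[Proof of Proposition \ref{P:simple}]
For $k\le\kappa$, use Proposition \ref{P:general} and $\Lambda_\kappa\le5$. Now let $k>\kappa$. By duality, we may assume $\E\tau\le4\kappa$. By \eqref{eq:D}, it suffices to show that $\frac nk\psi_T$ and $\Phi(T)$ each have mean absolute deviation at most $C\sqrt{\kappa/k}$.

We have $\psi_i=\P(\sigma_\tau=i)$. The event $\{\tau\ge s\}$ is determined by the first $s-1$ arrivals. Given these, $\psi_{\sigma_s}$ has mean at most $1/(n-s+1)$. Therefore
\begin{equation}\label{eq:l2}
\sum_i\psi_i^2=\E\psi_{\sigma_\tau}\le\P(\tau>n/2)+\frac2n\sum_{s\le n/2}\P(\tau\ge s)\le\frac{4\E\tau}n\le\frac{16\kappa}n.
\end{equation}
Since $\Var\psi_T\le\frac kn\sum_i\psi_i^2$, the deviation of $\frac nk\psi_T$ is at most $4\sqrt{\kappa/k}$.

The terms of $\Phi$ with $a\ge k$ are non-negative, and their total mean is at most $\sum_{s>k}\gamma_{s,k}\P(\tau=s)\le\P(\tau>k)\le4\kappa/k$. So their sum has deviation at most $8\kappa/k$.

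The terms with $a<k$ have total weight $\gamma_{k,k}\le1$. For $I=(a,a+k]$, write
\[
G_a(T_I)=\E[v(S_{a+k})\mid T_I]-\E[v(S_a)\mid T_I].
\]
The first term has deviation at most $2\P(\tau>k)\le8\kappa/k$. The second vanishes if $a=0$. Otherwise, Lemma \ref{L:sub}(b), with $W=N\setminus T_I$ and $U=S_a$, bounds its variance by $a\P(\tau>a)/(n-k)\le\E\tau/k\le4\kappa/k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:scales}]
In a simple game of scale $\kappa$, Lemma \ref{L:pivot} gives $\P(\kappa/12<\bar\tau\le\kappa)\ge\frac14$. On this event $h(k/\bar\tau)\ge h(k/\kappa)/\sqrt{12}$. So Proposition \ref{P:simple} gives $D_k\le C\,\E h(k/\bar\tau)$, which is \eqref{eq:profile}.

A monotone game is a non-negative combination of simple games, $v=\int_0^{v(N)}\one\{v>\theta\}\,d\theta$. As $D_k$ is a seminorm and the right side of \eqref{eq:profile} is linear in $v$, the inequality extends to all monotone games.

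The sum $\sum_j\max_{2^j\le k<2^{j+1}}h(k/\bar s)$ is bounded uniformly in $\bar s$, since its terms decay geometrically away from $2^j=\bar s$. The orders $k>n/2$ meet at most two dyadic ranges, where \eqref{eq:D} applies. This proves \eqref{eq:scales} for monotone games. For a general game, apply it to $v^+$ and $v^-$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:resonant}]
Let $v(S)$ be $0$ for $|S|<k$, $1$ for $|S|>k$, and an independent fair bit for each $k$-set. By \eqref{eq:binom}, $\pi_0=\binom nkq_0\ge\frac12$. Let $Z(T)=\Phi(T)-\frac nk\psi_T$, and let $\bar Z$ be its average over $k$-sets.

Changing the bit $v(T)$ from $0$ to $1$ raises $\Phi(T)$ by $\pi_0$. It raises $\psi_T$ by $1/\binom nk$, and $\bar Z$ by $(\pi_0-\pi_k)/\binom nk$. As $n\ge6$, it raises $Z(T)-\bar Z$ by at least
\[
\frac12-\frac{n/k+1}{\binom nk}\ge\frac12-\frac{n+2}{n(n-1)}\ge\frac7{30}.
\]
So $|Z(T)-\bar Z|$ has expectation at least $7/60$ over the bits. The mean absolute deviation about the mean is at most twice that about any constant. Hence $\E D_k\ge7/120>1/20$.

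Now fix an algorithm's randomness and all bits except $v(T)$. If it does not query $T$, its output is the same for both values of $v(T)$. Its expected error in $\phi^J_T$ is then at least $\frac14\binom nk^{-1}$. At least half of the $k$-sets are never queried, so the expected total error is at least $1/8$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:lower}]
Take $C_0$, and hence $M$, large. Let $A,B$ be disjoint $M$-sets, let $\mathcal J=[M/4,M/2]\cap\mathbb Z$, and let $z=\lceil c_0\sqrt{M\log M}\rceil$ for a small constant $c_0$. Define $v_M(S)=F(|S\cap A|,|S\cap B|)$, where
\[
F(x,y)=\one\{x+y-2\in\mathcal J\}\,\one\{|x-y|\ge z\}.
\]

\textbf{Two types of coalition.} The value $\Phi(T)$ depends only on the type $(|T\cap A|,|T\cap B|)$. Types $(2,0)$ and $(1,1)$ each have probability at least $\binom M2\frac{k(k-1)}{n(n-1)}(1-2kM/n)\ge c$. By symmetry, they have the same $\psi_T$. So \eqref{eq:D} gives $D_k\ge c\,|\Phi_{2,0}-\Phi_{1,1}|$.

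Let $T$ have type $(2,0)$, and fix $\alpha\in T\cap A$ and distinct $\beta_1,\beta_2\in B$. Let $S$ be a uniform $a$-subset of $N\setminus T$. Transposing $\alpha$ and $\beta_1$ turns $(T,S)$ into the corresponding pair for type $(1,1)$. Call the $2M-4$ agents of $(A\setminus T)\cup(B\setminus\{\beta_1,\beta_2\})$ \emph{inner}, and let $S$ contain $x$ inner agents from $A$ and $y$ from $B$. The difference between the two marginal contributions is
\[
\begin{array}{ll}
F(x+2,y)-F(x+1,y+1)&\text{if }\beta_1\notin S,\ \beta_2\notin S,\\
F(x+2,y+1)-F(x+1,y+2)&\text{if }\beta_1\notin S,\ \beta_2\in S,\\
F(x+1,y)-F(x,y+1)&\text{if }\beta_1\in S,\ \beta_2\notin S,\\
F(x+1,y+1)-F(x,y+2)&\text{if }\beta_1\in S,\ \beta_2\in S.
\end{array}
\]
Given $x+y=j$, the pair $(x,y)$ is exchangeable and independent of $S\cap\{\beta_1,\beta_2\}$, with a law not depending on $a$. As $F$ is symmetric, the four lines have conditional means $\delta_j,0,0,-\delta_j$, where $\delta_j=0$ for $j\notin\mathcal J$. Therefore
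\[
\Phi_{2,0}-\Phi_{1,1}=\sum_{j\in\mathcal J}\delta_jw_j,\qquad
w_j=\sum_a\pi_a\,\P_a(x+y=j)\Big(1-\frac{2(a-j)}{n-k-2M+4}\Big).
\]

\textbf{The weights $w_j$.} Order $N\setminus T$ at random. Let $\mathcal A_j$ be the interval of those $a$ for which the first $a$ agents include exactly $j$ inner ones, so that $\P_a(x+y=j)=\P(a\in\mathcal A_j)$. The gaps between inner agents are exchangeable, so
\[
\P(|\mathcal A_j|\ge k)=\P(|\mathcal A_0|\ge k)\ge1-2kM/(n-k)\ge3/4.
\]
For $j\in\mathcal J$, the hypergeometric tail bound of \citet{hoeffding} gives $\mathcal A_j\subseteq[n/20,n/3]$, except with probability $2e^{-cM}$. In that range the bracket in $w_j$ is at least $1/6$, and any $k$ consecutive weights $\pi_a$ sum to at least $1/2$ by saturation. On the exceptional event the bracket is at least $-1$, while $\sum_a\pi_a\le n/k\le20M$. Hence $w_j\ge1/20$ for large $M$.

\textbf{The differences $\delta_j$.} Given $x+y=j$, the probability that $x-y=u$ is $p_j(u)=\binom{M-2}x\binom{M-2}y/\binom{2M-4}j$, where $x=(j+u)/2$ and $y=(j-u)/2$. Let $u_j\in\{z-2,z-1\}$ have the parity of $j$. Since $p_j$ is even, $\delta_j=p_j(u_j)-p_j(u_j+2)$ for $j\in\mathcal J$. Also
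\[
\frac{p_j(u+2)}{p_j(u)}=\Big(1-\frac{u+1}{x+1}\Big)\Big(1-\frac{u+1}{M-1-y}\Big),
\]
and both denominators lie in $[M/8,M]$ for $0\le u\le z$. This gives $\delta_j\ge\frac{z-1}Mp_j(u_j)$. The central value of $p_j$ is at least $cM^{-1/2}$ by Stirling's formula, so it also gives $p_j(u_j)\ge cM^{-1/2}e^{-Cz^2/M}\ge cM^{-3/4}$ for small $c_0$. With $H=\sum_{j\in\mathcal J}p_j(u_j)$, we conclude that $H\ge1$ and
\[
D_k(v)\ge cH\sqrt{(\log M)/M}\ge cH\,h(k/n).
\]

\textbf{The size of $v_M$.} In $v_M$, only positions between $M/4$ and $M/2+3$ out of $2M$ contribute, so $\Lambda(v_M)\le1+C\sum_sV_s$. Two positions correspond to entering and leaving the window of sizes. At any other, a non-zero contribution requires the preceding coalition to have size $j+2$ with $j\in\mathcal J$, and absolute imbalance $z-1$ or $z$. This has probability at most $Cp_j(u_j)$: its binomial coefficients differ from those in $p_j(u_j)$ by bounded shifts of their arguments, and each lower argument is between $1/10$ and $1/2$ of the upper one. So $\Lambda(v_M)\le C(1+H)\le CH$.
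\end{proof}

\begin{proof}[Proof of Theorem \ref{T:rate}]
The upper bound is Proposition \ref{P:general} with $\kappa=n$. For $n\ge C_0k$, the lower bound follows from Proposition \ref{P:lower} and Lemma \ref{L:null}. For $3k\le n<C_0k$, the game of Proposition \ref{P:resonant} has $D_k\ge1/20$ and $\Lambda\le1+\sqrt{C_0}$, while $h\le1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:sample}]
Let $\zeta$ be the error in $\psi$ after $\ell$ orders. Then $\sum_i\zeta_i=0$, and
\[
\E\|\zeta\|_2^2\le\frac1\ell\sum_s\E X_s^2\le\frac{\osc(v)}\ell\sum_sV_s\le\frac{\Lambda^2}\ell.
\]
With $T$ an independent uniform $k$-set, the expected $\ell_1$ error in $\phi^A$ is $\frac nk\E|\sum_{i\in T}\zeta_i|\le(\frac nk\E\|\zeta\|_2^2)^{1/2}\le\delta\Lambda$. Add the bound of Theorem \ref{T:rate}.
\end{proof}

\section{Random grouping}

Averaging a group's Shapley value over the ways of grouping the other agents leads to a batch index. To prove Theorem \ref{T:group}, we must also show that this averaging makes little difference.

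\begin{lemma}\label{L:fixed}
Give the elements of a finite set independent uniform labels in $\{1,\ldots,r\}$, where $r\ge4$, and let $S_J$ consist of the elements with labels in $J$. Fix $1\le\ell<r$ and put $\bar\ell=\ell\wedge(r-\ell)$. For a set function with $|g|\le1$, let $F$ be the average of $g(S_J)$ over all $\ell$-sets $J$, and let $\beta=\E|g(S_J)|$. Then, for $1/(2r)\le\eta\le1$,
\[
\E|F-\E F|\le C(\beta+\eta)\log^2(e/\eta)\big/\sqrt{\bar\ell}.
\]
\end{lemma}

\begin{proof}
For fixed $J$, the set $S_J$ contains each element independently with probability $p=\ell/r$. Expand $g=\sum_A\hat g(A)\chi_A$ in the orthonormal basis $\chi_A=\prod_{i\in A}\chi_i$, where $\chi_i(S)=(\one\{i\in S\}-p)/\sqrt{p(1-p)}$ \citep[Chapter 8]{odonnell}. Then $F=\sum_A\hat g(A)Z_A$, where $Z_A$ is the average of $\chi_A(S_J)$ over $J$.

For fixed $J,J'$, the pairs $(\chi_i(S_J),\chi_i(S_{J'}))$ are centred and independent across $i$, with correlation $\rho=(|J\cap J'|-\ell p)/(\ell(1-p))$. Averaging over independent $J,J'$ shows that the $Z_A$ are orthogonal, with $\E Z_A^2=\E\rho^{|A|}$. The moments of the hypergeometric law give
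\[
\E\rho=0,\qquad\E\rho^2=\frac1{r-1},\qquad\E\rho^3=\frac{(1-2p)^2}{p(1-p)(r-1)(r-2)}\le\frac C{r\bar\ell}.
\]
Complementing both sets preserves $\rho$, so for the fourth moment we may take $p\le\frac12$. Convex functions have smaller mean under sampling without replacement than with it \citep[Theorem 4]{hoeffding}. Thus $\E\rho^4\le16(3\ell^2p^2+\ell p)/\ell^4\le64/(r\bar\ell)$.

The terms of $F$ with $|A|=1$ vanish. As $|\rho|\le1$ and $\sum_A\hat g(A)^2\le\beta$, the sum of the terms with $|A|\ge3$ has $L^2$ norm at most $C\sqrt{\beta/(r\bar\ell)}\le C(\beta+\eta)/\sqrt{\bar\ell}$.

It remains to bound $F_2=\sum_{i<j}\hat g(ij)Z_{ij}$. The variable $Z_{ij}$ equals $1$ if $i$ and $j$ share a label, and $-1/(r-1)$ otherwise. Put $b_{ij}=\E[\operatorname{sign}(F_2)Z_{ij}]$ for $i<j$, and $b_{ij}=0$ otherwise. Write $|b|_\nu$ for entrywise norms. Then $|b|_\infty\le\E|Z_{ij}|=2/r$, and Bessel's inequality gives $|b|_2^2\le1/(r-1)\le2/r$. Hence $|b|_\nu\le(2/r)^{1-1/\nu}$ for $\nu\ge2$. With $Q=\sum_{i,j}b_{ij}\chi_i\chi_j$, H\"older's inequality gives
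\begin{equation}\label{eq:holder}
\E|F_2|=\sum_{i<j}\hat g(ij)b_{ij}=\E[gQ]\le\beta^{1-1/\nu}\|Q\|_\nu.
\end{equation}

We use two standard facts. Decoupling \citep[Theorem 6.1.1]{vershynin} gives $\|Q\|_\nu\le4\|\sum_i\chi_iY_i\|_\nu$, where $Y_i=\sum_jb_{ij}\chi'_j$ and $\chi'$ is an independent copy of $\chi$. Rosenthal's inequality \citep{johnson} states that independent centred $\xi_i$ satisfy
\[
\Big\|\sum_i\xi_i\Big\|_\nu\le C\nu\Big[\Big(\sum_i\|\xi_i\|_2^2\Big)^{1/2}+\Big(\sum_i\|\xi_i\|_\nu^\nu\Big)^{1/\nu}\Big],\qquad\nu\ge2.
\]
Here $\|\chi_i\|_\nu\le\lambda$, where $\lambda=(r/\bar\ell)^{1/2-1/\nu}\ge1$. With $b_i$ the $i$th row of $b$, we get
\[
\|Y_i\|_\nu\le C\nu(|b_i|_2+\lambda|b_i|_\nu)\le2C\nu\lambda|b_i|_2.
\]
A second application, conditionally on $\chi'$, followed by Minkowski's inequality, gives
\[
\|Q\|_\nu\le C\nu\Big[\Big(\sum_i\|Y_i\|_\nu^2\Big)^{1/2}+\lambda\Big(\sum_i\|Y_i\|_\nu^\nu\Big)^{1/\nu}\Big]\le C\nu^2\big(\lambda|b|_2+\lambda^2|b|_\nu\big).
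\]
Now $\lambda|b|_2\le(2/\bar\ell)^{1/2}$ and $\lambda^2|b|_\nu\le(2/\bar\ell)^{1-1/\nu}$, so $\|Q\|_\nu\le C\nu^2/\sqrt{\bar\ell}$. Take $\nu=2\log(e/\eta)$ in \eqref{eq:holder}, and use $\beta^{1-1/\nu}\le(\beta+\eta)\eta^{-1/\nu}\le\sqrt e\,(\beta+\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:group}]
Let $1\le\kappa\le n$ and $K=m\kappa/n$. We first show that
\begin{equation}\label{eq:R}
R_m(v)\le C\Lambda_\kappa(v)\log^2(eK)/\sqrt K\qquad\text{if }K\ge1.
\end{equation}
The case $\kappa=n$ is the theorem's first bound. Assume $\osc(v)=1$. Since $K\le m$ and $R_m\le m+\sum_sV_s$, we may also assume $m\ge5$. With $\Gamma=\E[\psi_1(v^P)\mid T_1]$,
\[
R_m\le m\,\E|\Gamma-\psi_{T_1}|+m\,\E|\psi_1(v^P)-\Gamma|.
\]

\textbf{The first term.} Add null agents to obtain a game $v'$ on $mk$ agents. Consider the batch index with $\pi_{a,k}=1$ when $k$ divides $a$, and all other weights zero. It has $\gamma_{s,k}=1$, so it is saturated. As $k\to\infty$, the blocks containing the $n$ original agents become independent and uniform. Hence, with $T$ a uniform $k$-set,
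\[
E_k(v')=\E\Big|\sum_{\ell=0}^{m-1}G_{\ell k}(T)-m\psi_T\Big|\longrightarrow m\,\E|\Gamma-\psi_{T_1}|.
\]
Proposition \ref{P:general} with $\kappa'=Kk$, together with Lemma \ref{L:null}, bounds the limit by $C\Lambda_\kappa(v)h(1/K)$.

By Jensen's inequality, the limit is also at most $R_m$. Taking $v=v_{\lfloor m/10\rfloor}$ and applying Proposition \ref{P:lower} therefore proves the theorem's lower bound.

\textbf{The second term.} Condition on $T_1$, and put $r=m-1$ and $g(S)=v(S\cup T_1)-v(S)$. Then $m\psi_1(v^P)=\sum_{\ell=0}^rF_\ell$, with $F_\ell$ as in Lemma \ref{L:fixed}. The terms $\ell=0$ and $\ell=r$ are determined by $T_1$. To the others, apply the lemma with $\eta=1/(K+\bar\ell)\ge1/(2r)$. Writing $\beta_\ell$ for the average of $\beta$ over $T_1$,
\begin{align*}
m\,\E|\psi_1(v^P)-\Gamma|&\le C\sum_{\ell=1}^{r-1}\Big(\beta_\ell+\frac1{K+\bar\ell}\Big)\frac{\log^2(e(K+\bar\ell))}{\sqrt{\bar\ell}}\\
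&\le C\frac{\log^2(eK)}{\sqrt K}\sum_{\ell=1}^{r-1}\Big(\beta_\ell+\frac1{K+\bar\ell}\Big)\varphi(\bar\ell/K).
\end{align*}
Now $\beta_\ell$ is the limit of $\E|X_I|$ in the game $v'$, where $I=(\ell k,(\ell+1)k]$. On this interval $\bar s\le2\bar\ell k$, so $K/\bar\ell\le2\kappa'/\bar s$. Lemma \ref{L:null} thus gives $\sum_\ell\beta_\ell\,\varphi(\bar\ell/K)\le3\sqrt2\,\Lambda_\kappa(v)$. The rest of the sum is bounded by \eqref{eq:phi}. This proves \eqref{eq:R}.

\textbf{The sum over scales.} As $R_m$ is a seminorm, it again suffices to treat a simple game. Let $\kappa$ be its scale. For $K\ge1$, we have \eqref{eq:R} with $\Lambda_\kappa\le5$.

For $K<1$, assume $\E\tau\le4\kappa$, as we may since duality preserves $R_m$. Give the agents independent uniform arrival times in $[0,1]$. Those arriving by time $1/m$ form a set distributed as $T_1$, and the pivot's arrival time has mean $\E\tau/(n+1)$. By Markov's inequality, $\P(v(T_1)=0)\le4K$. The values $\psi_j(v^P)$ are non-negative, sum to one, and are at least $1/m$ when $v(T_j)=1$. Hence
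\[
\E\sum_j\Big|\psi_j(v^P)-\frac1m\Big|\le2\P(v(T_1)=0)\le8K.
\]
Also, $\E\sum_j|\psi_{T_j}-1/m|\le(m\sum_i\psi_i^2)^{1/2}\le4\sqrt K$ by \eqref{eq:l2}. So $R_m\le12\sqrt K$ for $K<1$. The two bounds decay geometrically along the dyadic ranges of $m$ on either side of $n/\kappa$, and so have bounded sum.
\end{proof}

\end{document}
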